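\documentclass[conference,10pt,onecolumn]{IEEEtran}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\title{Correlated Local Noise of Size $\sigma$ Misses the Central-DP Cost by Order $1/\sigma$, with an Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ users who add correlated noise to their data so that an untrusted server can estimate the sum under pure differential privacy. Pathegama, Avasarala, Cadambe and Ziani showed that the cost of such a mechanism can be brought arbitrarily close to the optimal central cost. In their construction, each user's noise grows without bound as the gap closes, and it also grows linearly in $n$.

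We determine how much noise is needed. For $n\ge2$ the central cost is never attained. With noise of size $\sigma$ per user, the smallest gap is of order $1/\sigma$, uniformly in $n$. For strictly increasing losses we find the exact leading constant, for every $n$ and every privacy level. It is the product of an explicit factor determined by the loss and the privacy level, and an isoperimetric constant. When $\sigma^2$ is the noise power, the latter equals $1/\sqrt{12}$ for two users and tends to $\sqrt2$ for many users. We also give a single-letter formula for the tradeoff at fixed power as $n\to\infty$.
\end{abstract}

\section{Introduction}

Suppose that $n$ users hold values $x_1,\dots,x_n\in\R$ and that a server wants their sum. In the \emph{central} model of differential privacy \cite{dwork}, the server sees the values and perturbs the sum. In the \emph{local} model \cite{klnrs,djw}, the server is not trusted, and the messages it receives must already be private. We study the additive case: user $i$ sends $x_i+Z_i$, and the server adds up the messages. The noise vector $Z$ is independent of the data, but its coordinates may be correlated through a setup phase hidden from the server.

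\begin{definition}\label{def:dp}
The mechanism $x\mapsto x+Z$ is $\eps$-DP for sensitivity $\Delta$ if, for every Borel set $B\subseteq\R^n$, every coordinate vector $e_i$ and every $|t|\le\Delta$,
\begin{equation}\label{eq:dp}
\Pr(Z\in B)\le e^{\eps}\Pr(Z+te_i\in B).
\end{equation}
\end{definition}

The \emph{cost} of the mechanism is $\E L(\sum_iZ_i)$ for a loss function $L$. The optimal cost $C^*$ for $n=1$ is the central benchmark, and it is achieved by a staircase density \cite{gv,sd}. Pathegama, Avasarala, Cadambe and Ziani \cite[Theorem 1]{pacz} proved that for every $n$ the cost is at least $C^*$, and that for every $\eta>0$ some mechanism has cost at most $C^*+\eta$.

That theorem places no limit on the individual noises. In its construction they have standard deviation of order $n/\eta$ and almost cancel in the sum. Their size matters: it sets the transmit power and dynamic range of the messages, and the error that appears if one message is lost. This leads to our question.

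\emph{How close to the central cost can one come when each user's noise has size $\sigma$?}
We prove that for $n\ge2$ the smallest gap is $\Theta(1/\sigma)$, with constants that do not depend on $n$. For strictly increasing losses it is
\[
\frac{\Lambda\kappa_n+o(1)}{\sigma}\qquad(\sigma\to\infty),
\]
where the $o(1)$ term is uniform in $n$. The factor $\Lambda$ is an explicit integral that does not involve $n$. The factor $\kappa_n$ involves neither the loss nor the privacy level. Both halves of the theorem of \cite{pacz} are thereby sharpened. The lower bound becomes strict and quantitative, and a matching construction lowers the noise power by a factor of order $n^2$.

For the lower bound, we write the excess cost as an integral of slacks in the privacy constraints that the staircase meets with equality. Each such constraint can be tested on any of the $n$ users. Choosing the user as a function of the noise vector produces a total variation functional on the hyperplane of zero-sum vectors. For the upper bound, we tilt the staircase by an amount that depends on the position in this hyperplane.

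\subsection{Related work}

The closest work is \cite{pacz}, whose model we adopt. Correlated Gaussian noise had earlier been shown to approach central accuracy under approximate DP \cite{decor,cordp}, and \cite{cordp} optimizes its covariance under dropouts and collusion. Our lower bounds apply to all noise laws.

Releasing $x+Z$ can also be viewed as releasing a histogram that is consistent with a noisy total. Measuring the cells and the total separately and then reconciling them goes back to Hay et al.\ \cite{hay}. The simpler of our two constructions has this form, and this idea alone gives an $O(1/\sigma)$ upper bound. The tilt that gives the optimal constant, the construction for fixed $n$, and the lower bounds are, to our knowledge, new. Abowd et al.\ \cite{abowd} prove a tradeoff between the errors of the cells and of the total. Theirs is caused by a nonnegativity constraint, which is absent here.

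Linear programming duality is an established way to certify optimal noise \cite{khp,selvi}. Our fixed-$n$ construction borrows the idea of a corrector from homogenization \cite{blp}. The constant $\kappa_n$ is a relative of the anisotropic Cheeger constant \cite{kn}, and we bound it by the classical method of calibrating vector fields.

\section{Preliminaries}

\subsection{Notation}

We write $y^\pm=\max(\pm y,0)$ for real $y$, and $\one$ for the all-ones vector. Let $H=\{w\in\R^n:\sum_iw_i=0\}$. A noise vector is described by the coordinates
\[
S=\sum_iZ_i,\qquad W=Z-\frac Sn\one\in H .
\]
Put $\bar e_i=e_i-\one/n$. Adding $te_i$ to $Z$ adds $(t,t\bar e_i)$ to $(S,W)$. For functions on $H$, $\partial_i$ is the derivative along $\bar e_i$, so that $\sum_i\partial_i=0$. For $X:H\to\R^n$ we set $\dv X=\sum_i\partial_iX_i$.

Fix $p\in[1,\infty)$, and let
\[
N(z)=\Big(\frac1n\sum_i|z_i|^p\Big)^{1/p},\qquad N_0(z)=\min_{t\in\R}N(z-t\one),\qquad \Gamma_p=\Gamma(p+1)^{1/p}.
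\]
The \emph{size} of $Z$ is $(\E N(Z)^p)^{1/p}$. For $p=2$ its square is the average noise power per user. Both $N$ and $N_0$ are norms on $H$.

\subsection{Differential privacy}

We fix $\eps>0$, put $b=e^{-\eps}$, and take $\Delta=1$. The general case follows by replacing $Z$, $\sigma$ and $L$ with $Z/\Delta$, $\sigma/\Delta$ and $L(\Delta\,\cdot)$. A random vector or law satisfying \eqref{eq:dp} is called \emph{private}.

A private law $P$ satisfies $P(B)\le e^{n\eps}P(B+z)$ for $z\in[-1,1]^n$. Integrating over $z$ shows that $P$ has a density. We use the version given by the lower limit, as $j\to\infty$, of averages over balls of radius $1/j$. This version obeys the privacy inequalities at every point. Thus the joint density of $(S,W)$ satisfies
\begin{equation}\label{eq:point}
F(u,w)\le e^{\eps}F(u+t,w+t\bar e_i)\qquad\text{for all }u,\ w,\ i\text{ and }|t|\le1 .
\end{equation}
The marginal $F_S(s)=\int_HF(s,w)\,dw$ obeys the one-dimensional inequality at every point, and hence $F_S\le e^\eps/2$.

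\subsection{Cost function}

As in \cite{pacz}, the loss $L$ is even, nondecreasing on $\R_+$, and of subexponential growth. We exclude the trivial case in which $L$ is constant on $(0,\infty)$. Adding a constant, we assume $L\ge0$. Our object of study is the optimal gap
\[
\eta_n(\sigma)=\inf\big\{\E L(S)-C^*:\ Z\text{ is private on }\R^n\text{ and has size at most }\sigma\big\}.
\]

We describe the optimal staircase in a form suited to our proofs. For $s\ge0$ let
\[
A(s)=\sum_{j\ge0}b^j\big(L(s+j)-c\big),\qquad\text{so that}\qquad L(s)-c=A(s)-bA(s+1).
\]
Here $c$ is the unique number for which
\[
\int_0^1A^-=b\int_0^1A^+=:M .
\]
It exists because the difference of the two sides increases continuously and strictly from $-\infty$ to $\infty$ with $c$. Since $A$ is nondecreasing, we can fix $\gamma\in(0,1)$ with $A\le0$ on $[0,\gamma)$ and $A\ge0$ on $(\gamma,\infty)$. Define the \emph{level} of $s\in\R$ and the staircase density by
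\[
k(s)=\lfloor|s|+1-\gamma\rfloor,\qquad f(s)=a\,b^{k(s)},
\]
where $a$ normalizes. The density $f$ is private. We call $(u,v)$ a \emph{tight pair} if $|v-u|\le1$ and $k(v)=k(u)+1$.

For $t\in[0,1]$ let
\[
\chi_1(t)=\int_t^1A^-,\qquad\chi_2(t)=b\int_0^{1-t}A^+,\qquad\chi=\min(\chi_1,\chi_2).
\]
The first factor of our constant is
\begin{equation}\label{eq:Lambda}
\Lambda=\int_\R|s|\,(L(s)-c)f(s)\,ds+4a\int_0^\gamma\chi(t)\,dt .
\end{equation}

A \emph{flow} is a finite measure $\pi$ on tight pairs, with absolutely continuous marginals, whose second marginal minus its first has density $(L-c)f$. For a flow and a bounded Borel function $m$,
\begin{equation}\label{eq:flow}
\int m\,(L-c)f=\int\big(m(v)-m(u)\big)\,\pi(du,dv).
\end{equation}
The identity extends to every $m\ge0$ that has $\int mf<\infty$ and satisfies $m(v)\ge m(u)$ on tight pairs: apply it to $\min(m,R)$ and use monotone convergence. In particular it holds for $m=F_S/f$ when $F_S$ is a private density. The left side is then $\E L(S)-c$.

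The next lemma collects what we need in one dimension. It is proved in Appendix~\ref{app:one}. The optimality of the staircase in part (a) is due to \cite{gv}.

\begin{lemma}[Flow and tilt]\label{lem:one}
\begin{enumerate}
\item[(a)] We have $c=\int Lf=C^*$. If $L$ is strictly increasing on $\R_+$, then $f$ is the only private law on $\R$ with cost $c$.
\item[(b)] There is a flow $\pi$, invariant under $(u,v)\mapsto(-u,-v)$, with $\int|v-u|\,d\pi=\Lambda$. Its restriction to $u>\gamma$ is carried by the pairs $(u,u+1)$, with density $A(u+1)f(u+1)$.
\item[(c)] There is an even Borel function $\psi$ with $|\psi(s)|\le|s|+2$, with $|\psi(v)-\psi(u)|\le3$ whenever $|v-u|\le1$, and with
\[
\psi(v)-\psi(u)\ge|v-u|\ \text{ on tight pairs},\qquad\int\psi\,(L-c)f=\Lambda .
\]
\end{enumerate}
\end{lemma}

By (a), $c<\sup L$, so $A(s)>0$ for large $s$. By (b), it follows that $\Lambda>0$.

\subsection{An isoperimetric constant}

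Let $n\ge2$. A probability density $g$ on $H$ is \emph{admissible} if it has an integrable weak gradient and a finite $p$th moment. Set
\[
V_+(g)=\int\max_i(-\partial_ig),\qquad V_-(g)=\int\max_i\partial_ig,\qquad V(g)=\frac{V_+(g)+V_-(g)}2 .
\]
The second factor of our constant is
\begin{equation}\label{eq:kappa}
\kappa_n=\inf_{g\text{ admissible}}V(g)\Big(\int N^pg\Big)^{1/p}.
\end{equation}
Let $\kappa_n^0\le\kappa_n$ be the same infimum with $N_0$ in place of $N$. The following lemma is proved in Appendix~\ref{app:kappa}.

\begin{lemma}[Values of the constant]\label{lem:kappa}
We have $\kappa_2=\frac12(p+1)^{-1/p}$ and $\liminf_n\kappa^0_n\ge\Gamma_p$. If $p=1$, then $\kappa_n=(1-1/n)^2$.
\end{lemma}

We will smooth laws on $H$ with the density $\Phi_\alpha(y)\propto\exp(-\sqrt{1+\|y/\alpha\|_2^2})$. Each derivative of $\Phi_\alpha$ is bounded by a multiple of $\Phi_\alpha$. So if a law $\nu$ has a finite $p$th moment, then $g=\nu*\Phi_\alpha$ is admissible, and every derivative of $\log g$ of positive order is bounded. Smoothing changes the $L^p$ norms of $N$ and $N_0$ by $O(\alpha)$. By convexity, smoothing an admissible density does not increase $V$.

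\section{The main result}

The first part of the theorem gives the order of the gap for every loss. The other two give its leading constant.

\begin{theorem}\label{thm:main}
Let $\eps>0$, $p\ge1$, and let $L$ be as above.
\begin{enumerate}
\item[(i)] For $n\ge2$, every private noise vector has cost strictly greater than $C^*$. There are $c_1,c_2,\sigma_0>0$, depending only on $\eps$, $p$ and $L$, such that
\[
\frac{c_1}\sigma\le\eta_n(\sigma)\le\frac{c_2}\sigma\qquad\text{for all }n\ge2\text{ and }\sigma\ge\sigma_0 .
\]
\item[(ii)] If $L$ is strictly increasing on $\R_+$, then
\[
\lim_{\sigma\to\infty}\ \sup_{n\ge2}\ \big|\sigma\,\eta_n(\sigma)-\Lambda\kappa_n\big|=0 .
\]
\item[(iii)] We have $\kappa_2=\frac12(p+1)^{-1/p}$ and $\kappa_n\to\Gamma(p+1)^{1/p}$ as $n\to\infty$. For $p=1$, $\kappa_n=(1-1/n)^2$ for all $n\ge2$.
\end{enumerate}
\end{theorem}

For $p=2$, part (ii) says that a gap of $\eta\to0$ requires noise power $(1+o(1))(\Lambda\kappa_n/\eta)^2$ per user, and that this much suffices.

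\begin{remark}\label{rm:abs}
Let $L(s)=|s|$ and $\beta=e^{-\eps/2}$. Then $A(s)=(s-\gamma)/(1-b)$ with $\gamma=\beta/(1+\beta)$. Also $a=(1-b)/(2\beta)$ and $\chi=\chi_1$. Formula \eqref{eq:Lambda} gives
\[
\Lambda=\frac{\beta^2}{(1-\beta^2)^2}+\frac{\beta(1+2\beta)}{3(1+\beta)^3}.
\]
With $p=1$, the leading term of the gap is therefore in closed form for all $n$ and $\eps$.
\end{remark}

Two complements are proved in Appendix~\ref{app:comp}. The first treats a fixed noise power and many users. Call independent real random variables $(S,\xi)$ a \emph{private pair} if $\Var\xi<\infty$ and their joint law satisfies the privacy inequality under every shift $(t,t)$ with $|t|\le1$. Define
\[
\varphi(\sigma^2)=\inf\Big\{\sum_jq_j\,\E L(S_j):\ \sum_jq_j\Var\xi_j\le\sigma^2\Big\},
\]
where the infimum is over finite probability vectors $(q_j)$ and private pairs $(S_j,\xi_j)$. Let $\sigma_*^2$ be the central cost for the quadratic loss. Each $Z_i$ is private on $\R$, so no mechanism has power below $\sigma_*^2$.

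\begin{theorem}\label{thm:letter}
Let $p=2$ and let $L$ be unbounded. For every $\sigma>\sigma_*$,
\[
\lim_{n\to\infty}\eta_n(\sigma)=\varphi(\sigma^2)-C^* .
\]
\end{theorem}

The second complement shows that data-dependent noise, a different decoder, or even a trusted server cannot improve the leading term.

\begin{corollary}\label{cor:all}
Let $p=2$, fix $n\ge2$, and let $L$ be unbounded and strictly increasing on $\R_+$. Suppose an arbitrary $\eps$-DP mechanism maps $x\in\R^n$ to $(\hat x,\hat s)\in\R^n\times\R$ with $\sup_x\E N(\hat x-x)^2\le\sigma^2$. Then, as $\sigma\to\infty$,
\[
\sup_x\E L\Big(\hat s-\sum_ix_i\Big)\ge C^*+\frac{\Lambda\kappa_n-o(1)}\sigma .
\]
\end{corollary}

We now prove Theorem~\ref{thm:main}, starting with the lower bounds. Throughout, $\pi$ and $\psi$ are those of Lemma~\ref{lem:one}.

\begin{proof}[Proof of the lower bound in (i)]
Let $Z$ be private, with gap $\eta=\E L(S)-c$. Fix an integer $s_0\ge1$ with $\alpha_0:=bA(s_0)>0$. In \eqref{eq:flow} with $m=F_S/f$, the integrand is nonnegative. The pairs with $u>s_0$ contribute
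\[
\int_{s_0}^\infty A(u+1)\big(F_S(u+1)-bF_S(u)\big)du\ \ge\ \alpha_0\big[e^\eps\Pr(S>s_0+1)-\Pr(S>s_0)\big].
\]
Let $D=Z_1-Z_2$ and $y\in\R$. Shifting by $e_1$ and by $e_2$, respectively, gives
\begin{align*}
e^\eps\Pr(S>s_0+1,\ D>y)&\ge\Pr(S>s_0,\ D>y-1),\\
e^\eps\Pr(S>s_0+1,\ D\le y)&\ge\Pr(S>s_0,\ D\le y+1).
\end{align*}
Adding these, and noting that $D$ has a density, we see that the bracket is at least $\Pr(S>s_0,|D-y|\le1)$. The pairs with $u<-s_0$ are treated symmetrically. Hence
\begin{equation}\label{eq:slab}
\eta\ge\alpha_0\Pr\big(|S|>s_0,\ |D-y|\le1\big)\qquad\text{for every }y .
\end{equation}
Applying $2s_0+1$ unit shifts gives $\Pr(|S|>s_0)\ge q_0:=1/(1+e^{\eps(2s_0+1)})$. So the right side of \eqref{eq:slab} is positive for some $y$, and $\eta>0$.

Now let $Z$ have size at most $\sigma$. Label the users so that $\E|Z_i|$ is smallest for $i=1,2$. Then $\E|D|\le2\sigma$, and Markov's inequality gives $\Pr(|S|>s_0,|D|\le4\sigma/q_0)\ge q_0/2$. This range of $D$ is covered by at most $4\sigma/q_0+1$ intervals of length $2$. By \eqref{eq:slab},
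\[
\eta\ge\frac{\alpha_0q_0^2}{8\sigma+2q_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in (ii)]
Fix $n\ge2$. Let $(N_*,\kappa_*)$ be either $(N,\kappa_n)$ or $(N_0,\kappa_n^0)$. Let $Z^j$ be private vectors with gaps $\eta^j$ and with $\E N_*(Z^j)^p\le\sigma_j^p$, where $\sigma_j\to\infty$. We show that
\begin{equation}\label{eq:lower}
\liminf_j\sigma_j\eta^j\ge\Lambda\kappa_* .
\end{equation}
We may assume that $\sigma_j\eta^j$ has a finite limit, so that $\eta^j\to0$, and we pass to subsequences freely. Put $\delta_j=1/\sigma_j$.

\emph{Step 1: the sum becomes independent of the rescaled noise.}
The densities of $S^j$ are bounded by $e^\eps/2$, so we may assume that they converge weak-$*$ in $L^\infty$. The limit $F_\infty$ has mass $q\le1$ and obeys the privacy inequalities, so $\int LF_\infty\ge qc$. For every $R$,
\[
c=\lim_j\E L(S^j)\ge\int_{-R}^RLF_\infty+(1-q)L(R).
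\]
Let $R\to\infty$. Since $\sup L>c$, we get $q=1$ and $\int LF_\infty=c$. In particular $(S^j)$ is tight. So is $(\delta_jW^j)$, because $N_*(W)\le N_*(Z)+|S|/n$. We may thus assume that $(S^j,\delta_jW^j)$ converges in law to some $(S,Y)$. Then $\delta_jZ^j\to Y$ in law, so $\E N_*(Y)^p\le1$.

The law of $(S^j,\delta_jW^j)$ obeys the privacy inequality under the shifts $(t,\delta_jt\bar e_1)$, $|t|\le1$. The limit therefore obeys it under the shifts $(t,0)$. Hence, conditioned on any event $\{Y\in B\}$ of positive probability, $S$ is private and has cost at least $c$. The unconditional cost is $c$, so each conditional cost equals $c$. By Lemma~\ref{lem:one}(a), $S$ has density $f$ and is independent of $Y$. Let $\nu$ be the law of $Y$.

\emph{Step 2: choosing which user to shift.}
Drop the index $j$, and write $G_s(w)=F(s,w)/f(s)$ and $m(s)=\int G_s=F_S(s)/f(s)$. Let $(u,v)$ be a tight pair and $t=v-u$. By \eqref{eq:point}, $G_v(w+t\bar e_i)\ge G_u(w)$ for every $i$.

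Call $\lambda:H\to\R^n$ a \emph{selector} if it is smooth, takes values in the probability simplex, and has bounded first and second derivatives. For a selector,
\begin{align}
m(v)&=\sum_i\int\lambda_i(\delta w+\delta t\bar e_i)\,G_v(w+t\bar e_i)\,dw
\ \ge\ \sum_i\int\lambda_i(\delta w+\delta t\bar e_i)\,G_u(w)\,dw\nonumber\\
&\ge m(u)+\delta t\int(\dv\lambda)(\delta w)\,G_u(w)\,dw-C_\lambda\delta^2m(u),\label{eq:select}
\end{align}
by Taylor's theorem. We use one selector $\lambda$ when $t>0$ and another, $\tilde\lambda$, when $t<0$.

Fix $R$. In \eqref{eq:flow}, discard the nonnegative contribution of $|u|>R$ and apply \eqref{eq:select} to the rest. Let $\omega_\pm$ be the density of the first marginal of $(v-u)^\pm1\{|u|\le R\}\,\pi(du,dv)$. Since $m\le e^\eps/(2f(R))$ on $[-R,R]$, we obtain
\[
\sigma_j\eta^j\ge\E\Big[\frac{\omega_+}f(S^j)\,(\dv\lambda)(\delta_jW^j)-\frac{\omega_-}f(S^j)\,(\dv\tilde\lambda)(\delta_jW^j)\Big]-O(\delta_j).
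\]
The functions $\omega_\pm/f$ are integrable, and the densities of $S^j$ are uniformly bounded. We can therefore approximate $\omega_\pm/f$ in $L^1$ by bounded continuous functions and pass to the limit using Step 1. By Lemma~\ref{lem:one}(b), $\int\omega_\pm\to\Lambda/2$ as $R\to\infty$. Thus
\begin{equation}\label{eq:div}
\lim_j\sigma_j\eta^j\ge\frac\Lambda2\int\big(\dv\lambda-\dv\tilde\lambda\big)\,d\nu .
\end{equation}

\emph{Step 3: optimizing the selectors.}
Let $g=\nu*\Phi_\alpha$. For $\theta\in\R$, define the selector $\lambda^\theta$ by $\lambda^\theta_i\propto\exp(-\theta\,\partial_i\log g)$. Then $\lambda^\theta*\Phi_\alpha$ is also a selector, and
\[
\int\dv(\lambda^\theta*\Phi_\alpha)\,d\nu=\int g\dv\lambda^\theta=-\int\sum_i\lambda_i^\theta\,\partial_ig .
\]
By dominated convergence, this tends to $V_+(g)$ as $\theta\to\infty$ and to $-V_-(g)$ as $\theta\to-\infty$. So \eqref{eq:div} gives $\lim_j\sigma_j\eta^j\ge\Lambda V(g)$. Finally, $(\int N_*^pg)^{1/p}\le1+O(\alpha)$, so $V(g)\ge\kappa_*/(1+O(\alpha))$. Letting $\alpha\to0$ proves \eqref{eq:lower}.
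\end{proof}

\begin{proof}[Proof of achievability]
For $0<r\le\eps/4$, let $S$ have the \emph{tilted staircase} density $f_r\propto fe^{r\psi}$. Let $\xi_1,\dots,\xi_n$ have density $\frac r2e^{-r|x|}$, with all variables independent, and let $\bar\xi$ be the mean of the $\xi_i$. Set
\begin{equation}\label{eq:construct}
Z_i=\xi_i-\bar\xi+\frac Sn .
\end{equation}
Then $\sum_iZ_i=S$. We claim that
\begin{equation}\label{eq:budget}
|\log f_r(u)-\log f_r(v)|+r|v-u|\le\eps\qquad\text{whenever }|v-u|\le1 .
\end{equation}
If $k(u)=k(v)$, the left side is at most $4r$. Otherwise we may assume that $(u,v)$ is tight. Then $\log f_r(u)-\log f_r(v)=\eps-r(\psi(v)-\psi(u))$, which lies in $[0,\eps-r|v-u|]$. This proves \eqref{eq:budget}.

Adding $t$ to both $S$ and $\xi_i$ adds $te_i$ to $Z$. By \eqref{eq:budget}, this changes the joint density of $(S,\xi_1,\dots,\xi_n)$ by a factor of at most $e^\eps$. So $Z$ is private. By Lemma~\ref{lem:one}(c) and the exponential decay of $f$, its gap is
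\[
\frac{\int(L-c)fe^{r\psi}}{\int fe^{r\psi}}=\Lambda r+O(r^2).
\]

Let $d_n=r(\E|\bar\xi|^p)^{1/p}$, which does not depend on $r$. We have $d_n\le\Gamma_p$, and $d_n\to0$ by the law of large numbers in $L^p$. The size of $Z$ is at most $(\Gamma_p+d_n)/r+B_0$, where $B_0=\sup_{0<r\le\eps/4}(\E|S|^p)^{1/p}<\infty$. For large $\sigma$, the choice $r=(\Gamma_p+d_n)/(\sigma-B_0)$ gives
\begin{equation}\label{eq:upperunif}
\sigma\,\eta_n(\sigma)\le\Lambda(\Gamma_p+d_n)+O(1/\sigma),\qquad\text{uniformly in }n .
\end{equation}
This completes the proof of (i).

For fixed $n$, the optimal constant is reached by letting the tilt depend on $W$. Appendix~\ref{app:ach} carries this out and proves
\begin{equation}\label{eq:upper}
\limsup_{\sigma\to\infty}\sigma\,\eta_n(\sigma)\le\Lambda\kappa_n .
\end{equation}
Together with \eqref{eq:upperunif}, this is all the achievability we need.
\end{proof}

\begin{proof}[Proof of (iii) and of uniformity in (ii)]
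Let $L$ be strictly increasing; this is no restriction for (iii), since $\kappa_n$ does not depend on $L$. By \eqref{eq:lower} and \eqref{eq:upper}, $\sigma\eta_n(\sigma)\to\Lambda\kappa_n$ for each $n$. Then \eqref{eq:upperunif} gives $\kappa_n\le\Gamma_p+d_n$. With Lemma~\ref{lem:kappa}, this proves (iii).

For uniformity, it remains to show that $\sigma_j\eta_{n_j}(\sigma_j)\to\Lambda\Gamma_p$ whenever both $\sigma_j$ and $n_j$ tend to infinity. The upper bound is \eqref{eq:upperunif}. For the lower bound, fix $n'\ge2$. Given a private $Z$ of size at most $\sigma$ with $n\ge n'$ users, order the users by increasing $\E|Z_i|^p$ and put
\[
Z_i'=Z_i+\frac1{n'}\sum_{l>n'}Z_l,\qquad i=1,\dots,n' .
\]
This linear map sends $e_i$ to $e_i$ for $i\le n'$, so $Z'$ is private on $\R^{n'}$. It has the same sum as $Z$, and $\E N_0(Z')^p\le\sigma^p$. By \eqref{eq:lower}, $\liminf_j\sigma_j\eta_{n_j}(\sigma_j)\ge\Lambda\kappa^0_{n'}$. Let $n'\to\infty$ and apply Lemma~\ref{lem:kappa}.
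\end{proof}

We close by comparing the constructions for $p=2$, as the gap $\eta$ tends to zero. The Laplace construction of \cite[Appendix B]{pacz} uses a staircase with privacy level $\eps-r$ for the sum. It adds Laplace noise of scale $(n-1)/r$ in each of $n-1$ orthonormal directions. Its gap is $\Lambda'r+O(r^2)$ with $\Lambda'=\int k(L-c)f$. By \eqref{eq:flow}, $\Lambda'$ is the total mass of $\pi$, so $\Lambda'\ge\Lambda$. In the setting of Remark~\ref{rm:abs}, $\Lambda'/\Lambda\to3/2$ as $\eps\to\infty$. The limits of $\eta^2\sigma^2$ are
\[
\underbrace{2\Lambda'^2\,\frac{(n-1)^3}n}_{\text{construction of \cite{pacz}}},\qquad
\underbrace{2\Lambda^2\,\frac{n-1}n}_{\text{construction \eqref{eq:construct}}},\qquad
\underbrace{\Lambda^2\kappa_n^2}_{\text{optimum}},
\]
the last for strictly increasing $L$. So \eqref{eq:construct} saves a factor of at least $(n-1)^2$ in power, and it is asymptotically optimal for many users. For two users, the construction of Appendix~\ref{app:ach} saves a further factor of $12$.

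\section{Conclusion}

With two or more users, correlated additive noise cannot reach the central cost. It comes within $\Theta(1/\sigma)$ of that cost with noise of size $\sigma$, however many users there are. For strictly increasing losses the leading constant is $\Lambda\kappa_n$, and for many users it is achieved by a tilted staircase together with centered Laplace variables.

We have no closed form for $\kappa_n$ when $n\ge3$ and $p>1$, and we do not determine $\eta_n(\sigma)$ exactly when both $n$ and $\sigma$ are finite. Like \cite{pacz}, we take the correlated noise as given and do not study protocols for generating it. Our lower bounds concern messages that stay close to the data. They do not apply to masking in a finite group, as used in secure aggregation \cite{secagg}.

\appendices

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

We construct the flow, deduce the optimality and uniqueness of $f$, and then construct the tilt.

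\begin{proof}[Proof of (b)]
The function $\chi$ is Lipschitz and nonincreasing, with $\chi(0)=M$ and $\chi(\gamma)=0$. Put $q=-\chi'$. For almost every $t\in(0,\gamma)$, $q(t)$ equals $A^-(t)$ or $bA^+(1-t)$. Hence
\[
0\le q(t)\le A^-(t)+bA(1+t)=c-L(t).
\]
Let $\mu$ have density $q(|u|)$ on $(-\gamma,0)$ and density $c-L(u)-q(u)$ on $(0,\gamma)$. Let $\mu'$ have density $bA(v)$ on $(\gamma,1+\gamma)$. Both measures have mass $M+b\int_1^{1+\gamma}A$. For $t\in[0,\gamma]$,
\begin{align*}
\mu\big((t,\infty)\big)-\mu'\big((1+t,\infty)\big)&=\chi_1(t)-\chi(t)\ge0,\\
\mu'\big((-\infty,1-t]\big)-\mu\big((-\infty,-t]\big)&=\chi_2(t)-\chi(t)\ge0 .
\end{align*}
So $\mu$ shifted right by $1$ stochastically dominates $\mu'$. The quantile coupling of $\mu$ and $\mu'$ therefore satisfies $u<v\le u+1$, and is carried by tight pairs.

Take $a$ times this coupling. Add the pairs $(u,u+1)$, $u>\gamma$, with density $A(u+1)f(u+1)$. Then add the reflection of both parts through the origin, and call the result $\pi$. It is finite because $A$ grows subexponentially.

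On $(-\gamma,\gamma)$, the first marginal of $\pi$ has density $a(c-L)$ and the second vanishes. At $s>\gamma$, the second has density $A(s)f(s)$ and the first has density $bA(s+1)f(s)$. In both cases the difference is $(L-c)f$, so $\pi$ is a flow.

On a tight pair, $|v-u|=|v|-|u|+2|u|\,1\{uv<0\}$. Using \eqref{eq:flow} with $m(s)=|s|$, and then integrating by parts,
\[
\int|v-u|\,d\pi=\int|s|(L-c)f+4a\int_0^\gamma t\,q(t)\,dt=\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (a)]
Identity \eqref{eq:flow} with $m=1$ gives $\int Lf=c$. With $m=F_S/f$, it shows that every private law has cost at least $c$. Hence $c=C^*$.

Let $L$ be strictly increasing. Then so is $A$, and $M>0$. We form a second flow. Take the pairs $(u,u+1)$, $u>0$, with density $A(u+1)f(u+1)$. Add the measure with density $(ab/M)A^-(u)A^+(v)$ on $(0,\gamma)\times(\gamma,1)$, and add the reflections of both. Its marginals are the same as those of $\pi$, so it is a flow. The densities just listed are strictly positive.

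Suppose a private density $F_S$ has cost $c$, and let $m=F_S/f$. By \eqref{eq:flow} for this flow, $m(u)=m(v)$ for almost all $(u,v)\in(0,\gamma)\times(\gamma,1)$, and $m(u+1)=m(u)$ for almost all $u>0$. So $m$ equals a constant $m_+$ almost everywhere on $\R_+$. Likewise it equals a constant $m_-$ on $\R_-$. Since $0<\gamma<1$, the tight pairs with $u<0<v$ have positive planar measure, so $m_+\ge m_-$. Symmetrically $m_-\ge m_+$. Thus $F_S=f$ almost everywhere.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\langle s\rangle$ be the fractional part of $|s|$. For $t\in(0,\gamma)$, define
\[
h_t(s)=\begin{cases}-1\{t\le\langle s\rangle<\gamma\}&\text{if }\chi_1(t)\le\chi_2(t),\\ \phantom{-}1\{\gamma\le\langle s\rangle\le1-t\}&\text{otherwise,}\end{cases}
\qquad\psi(s)=|s|+2\int_0^\gamma h_t(s)\,dt .
\]
Each $h_t$ has absolute value and oscillation at most $1$, which gives the two bounds on $\psi$. Since $f(s+j)=b^jf(s)$ for $s\ge0$ and integers $j\ge0$,
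\[
\int_\R h_t\,(L-c)f=2\int_0^1h_tAf=2a\chi(t).
\]
Hence $\int\psi(L-c)f=\Lambda$.

Let $(u,v)$ be tight. By symmetry, assume $v>0$. Suppose first that $u\ge0$. Then $v$ and $u+1$ have the same level, and $v\le u+1$. On each level set of $k$ in $\R_+$, the function $h_t$ is nonincreasing. So $h_t(v)\ge h_t(u+1)=h_t(u)$, and $\psi(v)-\psi(u)\ge v-u$.

Suppose instead that $u<0$. Then $|u|<\gamma\le v\le1-|u|$. For every $t$ we have $h_t(v)\ge0\ge h_t(u)$, and for $t\le|u|$ we have $h_t(v)-h_t(u)=1$. Therefore $\psi(v)-\psi(u)\ge v-|u|+2|u|=v-u$.
\end{proof}

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}

We must compute $\kappa_2$, compute $\kappa_n$ for $p=1$, and show that $\liminf_n\kappa_n^0\ge\Gamma_p$.

\begin{proof}
\emph{Two users.}
Write $w=(x,-x)$ and regard $g$ as a density in $x$. Then $N(w)=|x|$ and $V(g)=\frac12\int|g'|\ge\sup g$. Among densities bounded by $V$, the uniform density on $[-1/(2V),1/(2V)]$ has the least $p$th moment. This gives $\kappa_2\ge\frac12(p+1)^{-1/p}$. Trapezoidal approximations of a uniform density show that equality holds.

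\emph{A calibration inequality.}
Let $g$ be admissible. Let $X:H\to\R^n$ be continuous and piecewise linear with finitely many pieces, and put $T=\|X\|_1$. Suppose that, for a constant $d\ge1$ and an integrable $J\ge0$, almost everywhere
\[
\dv X=d,\qquad\sum_iX_i\,\partial_iT=T,\qquad-\sum_iX_i\,\partial_ig\le TJ .
\]
We claim that
\begin{equation}\label{eq:calib}
\Big(\int J\Big)\Big(\int Tg\Big)\ge\frac{d^2}{d+1}.
\end{equation}
For $R>0$, let $\phi(t)=(2R-t)/R^2$ on $[0,R]$ and $\phi(t)=1/t$ for $t>R$. Then $t\phi(t)\le1$, and the field $\phi(T)X$ is bounded and Lipschitz. Its divergence satisfies
\[
d\,\phi(T)+T\phi'(T)\ge\frac{2d}R-\frac{(d+1)T}{R^2}.
\]
For $T\le R$ this is an equality. For $T>R$ the left side is $(d-1)/T\ge(d-1)(2/R-T/R^2)$, which is at least the right side. Integration by parts now gives
\[
\int J\ge-\int\phi(T)\sum_iX_i\,\partial_ig\ge\frac{2d}R-\frac{d+1}{R^2}\int Tg .
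\]
Since $\dv X\ne0$, we have $T>0$ almost everywhere. The choice $R=\frac{d+1}d\int Tg$ proves \eqref{eq:calib}.

\emph{The case $p=1$.}
Take $X(w)=w$, $d=n-1$ and $J=\frac12(\max_i\partial_ig-\min_i\partial_ig)$. The second hypothesis is Euler's identity, and the third holds because $\sum_iw_i=0$. As $T=nN$, \eqref{eq:calib} gives $\kappa_n\ge(n-1)^2/n^2$.

Conversely, let $g\propto h(\|w\|_1)$, where $h$ equals $1$ on $[0,1]$ and falls linearly to $0$ at $1+\alpha$. Almost every $w\in H$ has coordinates of both signs, so
\[
V(g)=\frac{\int_0^\infty|h'(t)|\,t^{n-2}\,dt}{\int_0^\infty h(t)\,t^{n-2}\,dt}.
\]
As $\alpha\to0$, this tends to $n-1$, and $\int Ng\to(n-1)/n^2$. So $\kappa_n=(1-1/n)^2$.

\emph{Many users.}
Let $n\ge3$, let $w$ have an admissible density $g$, and let $w_{[1]}\ge\dots\ge w_{[n]}$ be its ordered coordinates. For $1\le l<n$, take $X_i=(w_i-w_{[l+1]})^+$ and write $T_l=\|X\|_1$. These functions are unchanged when a multiple of $\one$ is added to $w$, so $\partial_i$ acts on them as the ordinary partial derivative. The hypotheses of \eqref{eq:calib} thus hold with $d=l$ and $J=\max_i(-\partial_ig)$. We get
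\[
\E T_l\ge\frac{l^2}{(l+1)V_+}.
\]
Let $Q_l$ be the mean of the $l$ largest coordinates. Then $Q_l-w_{[l+1]}=T_l/l$ and $Q_l-Q_{l+1}=T_l/(l(l+1))$. Put $m=\lfloor(n-1)/2\rfloor$. For $l\le m$, telescoping gives
\[
\E\big(Q_l-w_{[m+1]}\big)\ge\frac{\beta_l}{V_+},\qquad\beta_l:=\frac m{m+1}+\sum_{j=l}^{m-1}\frac j{(j+1)^2}.
\]
The same argument applies to $-w$, with $V_-$ in place of $V_+$. Add the two bounds, and use $w_{[m+1]}\ge w_{[n-m]}$ and $1/V_++1/V_-\ge2/V$. The result is
\begin{equation}\label{eq:major}
\frac1l\sum_{i\le l}y_i\ge\beta_l\quad(l\le m),\qquad\text{where }y_i:=\frac V2\,\E\big(w_{[i]}-w_{[n+1-i]}\big)\ge0 .
\end{equation}
Define $y(x)=y_{\lceil mx\rceil}$ on $(0,1]$. For all reals $u,v,t$ we have $|u-t|^p+|v-t|^p\ge2|(u-v)/2|^p$. With Jensen's inequality, this gives
\begin{equation}\label{eq:moment}
V^p\,\E N_0(w)^p\ge\frac{2m}n\int_0^1y^p .
\end{equation}

Now take any admissible $g$ for each $n$, and let $n\to\infty$. For $u\in(0,1]$, \eqref{eq:major} with $l=\lfloor um\rfloor$ gives
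\[
\liminf_n\int_0^uy\ge u\Big(1+\log\frac1u\Big)=\int_0^u\log\frac1x\,dx .
\]
The superlevel sets of $\log^{p-1}(1/x)$ are intervals starting at $0$. By the layer-cake formula and Fatou's lemma,
\[
\liminf_n\int_0^1y(x)\log^{p-1}\frac1x\,dx\ge\int_0^1\log^p\frac1x\,dx=\Gamma_p^p .
\]
By H\"older's inequality, the integral on the left is at most $\Gamma_p^{p-1}(\int y^p)^{1/p}$. So $\liminf_n\int y^p\ge\Gamma_p^p$, and \eqref{eq:moment} yields $\liminf_n\kappa_n^0\ge\Gamma_p$.
\end{proof}

\section{Proof of achievability for a fixed number of users}\label{app:ach}

We prove \eqref{eq:upper}, which states that \emph{for every $n\ge2$, $\limsup_{\sigma\to\infty}\sigma\eta_n(\sigma)\le\Lambda\kappa_n$.}

\begin{proof}
Let $g$ be an admissible density that has been smoothed by some $\Phi_\alpha$, and let $m_g=(\int N^pg)^{1/p}$. Such densities approach the infimum in \eqref{eq:kappa}. It therefore suffices to bound the upper limit by $\Lambda V(g)m_g$.

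Put $\ell_i=\partial_i\log g$ and $B=\sup_y\max_i|\ell_i(y)|$, and define
\[
\rho=\tfrac12\big(\max_i\ell_i-\min_i\ell_i\big),\qquad\theta=\tfrac12\big(\max_i\ell_i+\min_i\ell_i\big).
\]
These functions on $H$ are Lipschitz and bounded by $B$. They satisfy $|\ell_i-\theta|\le\rho$ and $\int\rho g=V(g)$. Fix an integer $K\ge1$ and $\tau\in(0,1)$, and set
\[
\Psi(s,y)=\tau k(s)+\begin{cases}\rho(y)\psi(s)-\theta(y)s&\text{if }k(s)\le K,\\5B\,k(s)&\text{if }k(s)>K.\end{cases}
\]
We have $|\Psi(s,y)|\le C(1+|s|)$, with $C$ independent of $K$ and $\tau$. For small $\delta>0$, we may therefore give $(S,W)$ the density
\[
F_\delta(s,w)\propto f(s)\,g(\delta w)\,e^{\delta\Psi(s,\delta w)} .
\]

\emph{Privacy.}
Let $v=u+t$ with $|t|\le1$, and let $y=\delta w$. For fixed $K$, the function $\Psi(v,\cdot)$ is Lipschitz uniformly in $v$. Also $\log g$ has bounded second derivatives. Hence, uniformly in $u$, $t$, $w$ and $i$,
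\begin{equation}\label{eq:ratio}
\log\frac{F_\delta(v,w+t\bar e_i)}{F_\delta(u,w)}=-\eps\big(k(v)-k(u)\big)+\delta\,\Xi+O(\delta^2),
\end{equation}
where $\Xi=t\ell_i(y)+\Psi(v,y)-\Psi(u,y)$ is uniformly bounded.

If $k(v)=k(u)$, then \eqref{eq:ratio} is $O(\delta)$. Otherwise, exchanging the two points if necessary, we may assume that $(u,v)$ is tight. We check that $\Xi\ge\tau$ in each of three cases.
\begin{itemize}
\item If $k(u)<K$, then $\Xi-\tau=t(\ell_i-\theta)+\rho\,(\psi(v)-\psi(u))\ge-\rho|t|+\rho|t|=0$.
\item If $k(u)=K$, then $|u|\le K+1$, so $\Xi-\tau\ge5B(K+1)-B(2K+5)\ge0$.
\item If $k(u)>K$, then $\Xi-\tau\ge5B-B\ge0$.
\end{itemize}
So for all sufficiently small $\delta$, the quantity \eqref{eq:ratio} always lies in $[-\eps,\eps]$. The noise is then private.

\emph{Cost and size.}
The pair $(S,\delta W)$ has density proportional to $f(s)g(y)e^{\delta\Psi(s,y)}$. Since $\int(L-c)f=0$, the gap is $\delta I_{K,\tau}+O(\delta^2)$, where
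\[
I_{K,\tau}=\iint\Psi(s,y)\,(L(s)-c)f(s)g(y)\,ds\,dy .
\]
By dominated convergence, $\delta$ times the size of $Z$ tends to $m_g$ as $\delta\to0$. So for large $\sigma$, the choice $\delta=(1+\tau)m_g/\sigma$ gives size at most $\sigma$. It follows that
\[
\limsup_{\sigma\to\infty}\sigma\eta_n(\sigma)\le(1+\tau)\,m_g\,I_{K,\tau}.
\]
Let $K\to\infty$ and $\tau\to0$. By dominated convergence,
\[
I_{K,\tau}\to\int\rho g\int\psi\,(L-c)f-\int\theta g\int s\,(L-c)f=\Lambda V(g),
\]
because $(L-c)f$ is even.
\end{proof}

\section{Proofs of Theorem~\ref{thm:letter} and Corollary~\ref{cor:all}}\label{app:comp}

We use two facts about weak limits. First, a privacy inequality under a fixed shift passes to the limit, since it can be tested on nonnegative bounded continuous functions. Second, if $S^j\to S$ in law and $S$ has a density, then $\E L(S)\le\liminf_j\E L(S^j)$. This holds because $L\ge0$ has only countably many discontinuities.

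\begin{proof}[Proof of Theorem~\ref{thm:letter}]
The function $\varphi$ is convex and nonincreasing. It is finite on $(\sigma_*^2,\infty)$. To see this, let $\xi$ be a staircase with the shape that is optimal for quadratic loss and with privacy level $\eps'$ slightly below $\eps$, and let $S$ be Laplace with scale $1/(\eps-\eps')$. Hence $\varphi$ is continuous at $\sigma^2$ and has a supporting line there. That is, for some $\mu\ge0$, every private pair satisfies
\begin{equation}\label{eq:support}
\E L(S)+\mu\Var\xi\ge\varphi(\sigma^2)+\mu\sigma^2 .
\end{equation}

\emph{Achievability.}
We first reduce to private pairs with $\E S^2<\infty$. Both members of a private pair are private on $\R$, so their joint density $F$ is bounded. Let $F_0(s,x)=e^{-\eps(|s|+|x|)/2}$. For $0<\alpha<1$, the density proportional to $F^{1-\alpha}F_0^\alpha$ defines a private pair with exponential tails. Since $F^{1-\alpha}F_0^\alpha\le F+F_0$, its cost and variance converge to those of $F$ as $\alpha\to0$, whenever these are finite.

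Given such a pair, apply \eqref{eq:construct} with independent copies $\xi_1,\dots,\xi_n$ of $\xi$. The resulting vector is private, has cost $\E L(S)$, and has power $(1-1/n)\Var\xi+\E S^2/n^2$. Mixtures of private laws are private. So any mixture with $\sum_jq_j\Var\xi_j<\sigma^2$ is feasible for large $n$. By continuity of $\varphi$, $\limsup_n\eta_n(\sigma)\le\varphi(\sigma^2)-c$.

\emph{Lower bound.}
Take mechanisms of size at most $\sigma$, with $n\to\infty$, whose gaps converge to $\liminf_n\eta_n(\sigma)$. Permute the users uniformly at random. This preserves privacy and cost, and it makes $\E Z_i^2\le\sigma^2$ for each $i$. The costs are bounded and $L$ is unbounded, so the sums are tight. After padding with zeros, a subsequence of the vectors $(S,Z_1,\dots,Z_n)$ converges in law to an infinite sequence $(S,Z_1,Z_2,\dots)$.

The limit obeys the privacy inequality when $t$ is added to both $S$ and $Z_1$, for $|t|\le1$. In particular $S$ has a density, so
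\[
\E L(S)\le c+\liminf_n\eta_n(\sigma),\qquad\E Z_1^2\le\sigma^2 .
\]
Given $S$, the sequence $(Z_i)$ is exchangeable. De Finetti's theorem \cite[Ch.~1]{kall} states that the empirical distributions of an infinite exchangeable real sequence converge almost surely to a random law $\Theta$, and that given $\Theta$ the terms are i.i.d.\ with law $\Theta$. Applied conditionally on $S$, it shows that $Z_1$ has law $\Theta$ given $(S,\Theta)$. Thus $S$ and $Z_1$ are independent given $\Theta$.

The law $\Theta$ is a function of $Z_2,Z_3,\dots$, so the shift does not affect it. For each continuous, compactly supported $\zeta\ge0$ and each $|t|\le1$, it follows that almost surely
\[
\E[\zeta(S,Z_1)\mid\Theta]\le e^\eps\,\E[\zeta(S+t,Z_1+t)\mid\Theta].
\]
Apply this to a countable dense set of pairs $(\zeta,t)$ and extend by continuity. We find that, almost surely, the conditional law of $(S,Z_1)$ given $\Theta$ is that of a private pair. Now apply \eqref{eq:support} conditionally and average. Since $\E\Var(Z_1\mid\Theta)\le\sigma^2$, we get $\E L(S)\ge\varphi(\sigma^2)$.
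\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
We average over translations, as in the Hunt--Stein argument. Let $C$ be the worst-case cost, which we may assume is finite. Draw $x$ uniformly from $[-R,R]^n$, and let $P_R$ be the law of $(\hat x-x,\hat s-\sum_ix_i)$. For bounded continuous $\zeta\ge0$ and $|t|\le1$, comparing the inputs $x$ and $x+te_i$ gives
\[
\int\zeta\,dP_R\le e^\eps\int\zeta\big(\cdot+(te_i,t)\big)\,dP_R+\frac{e^\eps\sup\zeta}{2R}.
\]
The moment bound and the unboundedness of $L$ make the laws $P_R$ tight. Let $(U,S)$ be a subsequential limit as $R\to\infty$. It obeys the privacy inequality under all shifts $(te_i,t)$ with $|t|\le1$. It also satisfies $\E N(U)^2\le\sigma^2$ and $\E L(S)\le C$.

Put $Z=U+\frac1n(S-\sum_iU_i)\one$. This vector is private, has sum $S$, and satisfies $N_0(Z)\le N(U)$. For $p=2$ we have $N_0=N$ on $H$, so $\kappa_n^0=\kappa_n$. The claim now follows from \eqref{eq:lower}.
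\end{proof}

\end{document}
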